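\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccom}{C_{\mathrm{com}}}
\newcommand{\Cic}{C_{\mathrm{ic}}}
\newcommand{\Rtin}{R_{\mathrm{TIN}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\sloppy

\title{Exactly When a Common Message Helps in the Symmetric Two-User Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a common message strictly increases the sum capacity of the real symmetric two-user Gaussian interference channel, with cross gain $c>0$ and power $P>0$, if and only if $(1+c)^2(1+c^2P)>2$. This includes the channels whose sum capacity is unknown, for which we show how to improve an arbitrary code. Below the threshold, we determine the whole optimal tradeoff between the common rate and the total private rate. For the symmetric $K$-user channel with $K\le 8$ or $c\le 2/(K^2-6K+6)$, we prove that treating interference as noise with zero common rate is sum-rate optimal if and only if $(1+(K-1)c)^2(1+(K-1)c^2P)\le K$, and we determine the tradeoff in that regime as well.
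\end{abstract}

\section{Introduction}\label{sec:intro}

The sum capacity of the two-user Gaussian interference channel is known to within a constant \cite{Etkin08}, but its exact value has been found only in special regimes. These include strong interference \cite{Sato81} and low interference \cite{AV09,Shang09,Motahari09}, where it is optimal to treat interference as noise (TIN). The second regime was recently enlarged in \cite{TanJafar}. In general, even Gaussian Han--Kobayashi coding can be suboptimal \cite{Counter}.

Now suppose that both transmitters also know a common message, which both receivers must decode. For this model, \cite{Jiang08} gives an achievable region, \cite{Maric05} treats strong interference, and \cite{Vaze12} finds the capacity region to within one bit. Geng and Liu \cite{GengLiu} proved that, in a low interference regime of the symmetric channel, the common message leaves the sum capacity unchanged. They also showed that zero common power is best for Gaussian superposition coding in the larger region
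\begin{equation}\label{eq:two}
(1+c)^2(1+c^2P)\le 2,
\end{equation}
where $c$ is the cross gain and $P$ is the power.

In this paper, we ask for \emph{all} the symmetric channels on which a common message leaves the sum capacity unchanged. It is not evident that low interference is the only such regime. The public part of a Han--Kobayashi code already acts like a common message, and a common message adds no generalized degrees of freedom when $\log\mathsf{INR}/\log\mathsf{SNR}$ lies between $2/3$ and $2$ \cite{Vaze12}. To prove a strict gain, one has to beat a sum capacity that is in general unknown.

Our main result, Theorem \ref{thm:main}, is that for all $c,P>0$ the sum capacity is unchanged if and only if \eqref{eq:two} holds. The ``if'' part can also be obtained by optimizing the genie parameters in \cite[Theorem 3]{GengLiu}. The new part is the strict gain everywhere else. We give two ways to modify an arbitrary code with the help of a common message. One succeeds when the interfering codewords are hard to estimate, and the other succeeds when they are easy to estimate.

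We also determine how much private rate a common message costs under \eqref{eq:two}: superposition coding maximizes the total private rate at \emph{every} common rate (Theorem \ref{thm:tradeoff} and Corollary \ref{cor:low}). This tradeoff, and the exact threshold for the optimality of TIN with zero common rate (Theorem \ref{thm:K}), are proved for up to eight users, and for more users when the cross gain is small. The upper bound uses an entropy comparison that is due to Tan and Jafar \cite{TanJafar} in the case of two users at full power. We extend it to $K$ users and to smaller reference powers.

\subsection{Organization}
Section \ref{sec:model} fixes the model. Section \ref{sec:upper} bounds weighted sum rates, and Section \ref{sec:tight} deduces the optimal tradeoff. Section \ref{sec:zero} gives the threshold for zero common rate. Section \ref{sec:gain} proves the main result, and Section \ref{sec:conclusion} states what remains open.

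\section{System Model}\label{sec:model}

There are $K\ge2$ users, and receiver $k$ observes
\begin{equation}
Y_k=X_k+S_k,\qquad S_k=c\sum_{j\ne k}X_j+Z_k ,
\end{equation}
where $c>0$. All signals are vectors in $\mathbb{R}^n$, with $n$ the block length. The noises $Z_k\sim\mathcal N(0,I_n)$ are independent of each other and of the inputs. The messages $W_0,\dots,W_K$ are independent and uniform, with rates $R_0,\dots,R_K$. The input $X_k$ is a function of $(W_0,W_k)$ with $\E|X_k|^2\le nP$, where $P>0$. Receiver $k$ decodes $(W_0,W_k)$. A rate tuple is achievable if it is a limit of rates of codes whose average error probability tends to zero. Logarithms are natural, and $\mmse(A|B)=\E|A-\E[A|B]|^2$.

Let $R_\Sigma=R_1+\dots+R_K$. We write $\Ccom$ for the largest achievable $R_0+R_\Sigma$, and $\Cic$ for the sum capacity of the channel without $W_0$. Clearly $\Cic\le\Ccom$.

Put $m=K-1$, $b=mc^2$ and $g=(1+mc)^2$. For a private power $Q\in[0,P]$, define
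\begin{gather}
s(Q)=1+bQ,\qquad T(Q)=s(Q)+Q,\qquad T_0(Q)=T(Q)+g(P-Q),\\
r_0(Q)=\frac12\log\frac{T_0(Q)}{T(Q)},\qquad
r_1(Q)=\frac12\log\frac{T(Q)}{s(Q)},\qquad
\theta(Q)=\frac{T_0(Q)}{g\,s(Q)\,T(P)} .
\end{gather}
TIN with full-power Gaussian inputs achieves $\Rtin=Kr_1(P)\le\Cic$. Since $g>1+b$, both $T_0$ and $\theta$ are decreasing. Direct computation gives
\begin{equation}\label{eq:deriv}
r_0'(Q)=-\frac{g\,T(P)}{2T_0(Q)T(Q)}<0,\qquad
r_1'(Q)=-\theta(Q)\,r_0'(Q),\qquad
\theta(P)=\frac1{g\,s(P)} .
\end{equation}

\section{Upper Bound for the Weighted Sum Rate}\label{sec:upper}

The bound involves the constant $\tau$ and, when $\tau<1$, the constant $\kappa$ given by
\begin{equation}\label{eq:tau}
\tau=\frac{b\,T(P)}{s(P)}=1+b-\frac1{s(P)},\qquad \kappa=\frac{b\tau}{1-\tau}.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that
\begin{equation}\label{eq:cond}
\tau<1\qquad\text{and}\qquad \Big(1-\frac1{g\,s(P)}\Big)(1-\kappa)\ge\tau .
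\end{equation}
Then every achievable rate tuple satisfies, for all $Q\in[0,P]$,
\begin{equation}\label{eq:upper}
\theta(Q)R_0+R_\Sigma/K\le\theta(Q)\,r_0(Q)+r_1(Q).
\end{equation}
\end{theorem}

\subsection{A Comparison of Relative Entropies}

For a random vector $A$ in $\mathbb R^n$, let $D_a(A)$ be its relative entropy with respect to $\mathcal N(0,aI_n)$. Then
\begin{equation}\label{eq:ell}
h(A)=n\,\ell\big(a,\E|A|^2/n\big)-D_a(A),\qquad
\ell(a,a'):=\frac12\log(2\pi a)+\frac{a'}{2a}.
\end{equation}
We will compare the relative entropies of the $Y_k$ with those of the $S_k$ along a continuous version of the path used in \cite{TanJafar}.

Let $A=(A_1,\dots,A_K)$ consist of independent, bounded, zero-mean vectors in $\mathbb R^n$. For a $K\times K$ matrix $C\succ0$, let $\varphi_C$ be the density of $\mathcal N(0,C\otimes I_n)$. For a symmetric matrix $0\preceq M\prec I$, let $B_M\sim\mathcal N(0,M\otimes I_n)$ and define
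\begin{gather*}
f_M(\xi)=\E\,\frac{\varphi_{I-M}(A-\xi)}{\varphi_I(A)},\qquad \xi\in(\mathbb R^n)^K,\\
\mathcal D(M)=\E\big[(f_M\log f_M)(B_M)\big],\qquad
G_{ij}(M)=\frac12\,\E\Big[\frac{\nabla_if_M\cdot\nabla_jf_M}{f_M}(B_M)\Big].
\end{gather*}
Here $\nabla_i$ is the gradient in the $i$th block of $\xi$. The next lemma is a matrix form of standard facts about entropy along the heat flow; see, e.g., \cite{Lehec13}.

\begin{lemma}\label{lem:calculus}
On the set $0\preceq M\prec I$, the following hold.
\begin{itemize}
\item[(a)] If $w\in\mathbb R^K$ and $|w|<1$, then $\mathcal D(ww^\top)=D_1\big(\sum_jw_jA_j+\sqrt{1-|w|^2}\,Z\big)$, where $Z\sim\mathcal N(0,I_n)$ is independent of $A$. In particular, $\mathcal D(0)=0$.
\item[(b)] With $M_t=(1-t)M_0+tM_1$, we have $\mathcal D(M_1)-\mathcal D(M_0)=\int_0^1\mathrm{tr}[G(M_t)(M_1-M_0)]\,dt$.
\item[(c)] If $M\preceq M'$, then $0\preceq G(M)\preceq G(M')$.
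\item[(d)] There are functions $\gamma_j\ge0$ such that $G(\diag(t_1,\dots,t_K))=\diag(\gamma_1(t_1),\dots,\gamma_K(t_K))$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $p(y|a)$ be the density of $\sum_jw_ja_j+\sqrt{1-|w|^2}\,Z$, and write $wy=(w_1y,\dots,w_Ky)$. If the input $a$ is standard Gaussian, then the output has the standard Gaussian density $\phi$, and the posterior density of the input is $\varphi_{I-ww^\top}(a-wy)$. Bayes' rule gives
\[
\frac{\varphi_{I-ww^\top}(a-wy)}{\varphi_I(a)}=\frac{p(y|a)}{\phi(y)} .
\]
Hence $f_{ww^\top}(wy)=\E\,p(y|A)/\phi(y)$. The claim follows because $B_{ww^\top}$ has the law of $wZ$.

(b) Let $\mathcal L=\frac12\sum_{i,j}(M_1-M_0)_{ij}\nabla_i\cdot\nabla_j$ and $f=f_{M_t}$. The heat equation gives $(\partial_t+\mathcal L)f=0$, so
\[
(\partial_t+\mathcal L)(f\log f)=\frac12\sum_{i,j}(M_1-M_0)_{ij}\frac{\nabla_if\cdot\nabla_jf}{f}.
\]
Write $B_{M_t}=\sqrt{1-t}\,B_{M_0}+\sqrt t\,B_{M_1}$ with independent terms. Gaussian integration by parts gives
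\[
\frac{d}{dt}\mathcal D(M_t)=\E\big[\big((\partial_t+\mathcal L)(f\log f)\big)(B_{M_t})\big],
\]
which proves the claim. The differentiation is justified because $A$ is bounded: uniformly in $t$, the function $f$ has Gaussian decay, while $\log f$ and its derivatives grow at most polynomially.

(c) For $u\in\mathbb R^K$, we have $u^\top G(M)u=\frac12\E\big[\big(|\sum_iu_i\nabla_if_M|^2/f_M\big)(B_M)\big]\ge0$. Convolution of Gaussian densities gives
\begin{equation}\label{eq:semigroup}
f_M(\xi)=\E f_{M'}(\xi+B_{M'-M}),
\end{equation}
and the gradients satisfy the same identity. Now apply Jensen's inequality to the convex function $(p,q)\mapsto|p|^2/q$, and average over $\xi=B_M$.

(d) For diagonal $M$, the blocks of $B_M$ are independent. Also, $f_M$ is a product whose $j$th factor depends only on $\xi_j$, $t_j$ and the law of $A_j$. Apply \eqref{eq:semigroup} to this factor, with parameters $0$ and $t_j$, at $\xi_j=0$. It shows that under $B_M$ the factor has mean $1$ and its gradient has mean $\E A_j=0$. So the off-diagonal entries of $G$ vanish, and $G_{jj}$ depends on $M$ only through $t_j$.
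\end{IEEEproof}

\begin{lemma}\label{lem:compare}
Suppose that $\tau<1$ and $\kappa\le1$. Let $X_1,\dots,X_K$ be independent, bounded, zero-mean inputs with arbitrary powers. Then, for $0<Q\le P$,
\begin{equation}\label{eq:compare}
\sum_kD_{T(Q)}(Y_k)\ \ge\ (1-\kappa)\,\frac{s(Q)}{b\,T(Q)}\sum_kD_{s(Q)}(S_k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Both sides are continuous in $Q$, so we may assume that $Q<P$. Apply Lemma \ref{lem:calculus} to $A_j=X_j/\sqrt Q$, and put
\[
\alpha=\frac{Q}{T(Q)},\qquad\sigma=\frac{bQ}{s(Q)},\qquad\beta=\tau\alpha,\qquad
\delta_j=\int_0^1\gamma_j(t\beta)\,dt,\qquad\bar\delta_k=\frac1m\sum_{j\ne k}\delta_j .
\]
Since $\sigma/\alpha=1+b-1/s(Q)<\tau$, we have $\sigma<\beta<\alpha<1$.

Fix $k$. Let $e_j$ denote the coordinate vectors of $\mathbb R^K$, and set
\[
v=\frac1{\sqrt m}\sum_{j\ne k}e_j,\qquad w=\sqrt\alpha\,\big(e_k+\sqrt b\,v\big).
\]
Then $1-|w|^2=1/T(Q)$ and $1-\sigma=1/s(Q)$. By (a), $D_{T(Q)}(Y_k)=\mathcal D(ww^\top)$ and $D_{s(Q)}(S_k)=\mathcal D(\sigma vv^\top)$.

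First consider $S_k$. Since $t\sigma vv^\top\preceq t\beta I$, parts (b)--(d) give
\begin{equation}\label{eq:Sbound}
D_{s(Q)}(S_k)=\sigma\int_0^1v^\top G(t\sigma vv^\top)v\,dt\le\sigma\bar\delta_k .
\end{equation}

Next consider $Y_k$. Take $M_0=\beta e_ke_k^\top$ and $M_1=ww^\top$. By (b) and (d), $\mathcal D(M_0)=\beta\delta_k$. Moreover,
\begin{equation}\label{eq:split}
M_1-M_0=\alpha\,(uu^\top-\kappa\,vv^\top),\qquad
u=\sqrt{1-\tau}\,e_k+\sqrt{\frac b{1-\tau}}\;v .
\end{equation}
Since $\alpha+\alpha b/\sigma=1$ and $\beta>\sigma$, there is $\rho\in(\alpha,1)$ with $\alpha/\rho+\alpha b/\beta\le1$. This inequality says that $w^\top\Lambda^{-1}w\le1$ for $\Lambda=\rho e_ke_k^\top+\beta(I-e_ke_k^\top)$, so $ww^\top\preceq\Lambda$. Thus $M_t$ lies between two diagonal matrices:
\[
(1-t)\beta\,e_ke_k^\top\ \preceq\ M_t\ \preceq\ \rho\,e_ke_k^\top+t\beta\,(I-e_ke_k^\top).
\]
By (c) and (d),
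\[
u^\top G(M_t)u\ge(1-\tau)\,\gamma_k((1-t)\beta),\qquad
v^\top G(M_t)v\le\frac1m\sum_{j\ne k}\gamma_j(t\beta).
\]
Substituting these bounds and \eqref{eq:split} into (b), we obtain
\begin{equation}\label{eq:Ybound}
D_{T(Q)}(Y_k)\ge\beta\delta_k+\alpha(1-\tau)\delta_k-\alpha\kappa\bar\delta_k
=\alpha(\delta_k-\kappa\bar\delta_k).
\end{equation}
Finally, sum \eqref{eq:Sbound} and \eqref{eq:Ybound} over $k$. Since $\sum_k\bar\delta_k=\sum_k\delta_k$ and $\alpha/\sigma=s(Q)/(bT(Q))$, this gives \eqref{eq:compare}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}

Condition \eqref{eq:cond} implies $\kappa<1$. By continuity we may assume that $Q>0$. Write $\theta=\theta(Q)$. From $s(Q)T(P)-s(P)T(Q)=P-Q$ we get
\[
g\,s(Q)T(P)-T_0(Q)=\big(g\,s(P)-1\big)T(Q).
\]
Therefore $0<\theta<1$, and
\begin{equation}\label{eq:invariant}
(1-\theta)\,\frac{s(Q)}{b\,T(Q)}=\frac1\tau\Big(1-\frac1{g\,s(P)}\Big).
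\end{equation}
The right side does not depend on $Q$. This is why the single condition \eqref{eq:cond} serves for all the weights.

By Fano's inequality, each $k$ satisfies
\begin{align*}
nR_0&\le h(Y_k)-h(Y_k|W_0)+o(n),\\
nR_k&\le I(X_k;Y_k|W_0)+o(n)=h(Y_k|W_0)-h(S_k|W_0)+o(n).
\end{align*}
As in \cite{GengLiu}, we average over the receivers:
\begin{equation}\label{eq:fano}
\theta R_0+\frac{R_\Sigma}{K}\le\frac1{nK}\sum_k\big[\theta h(Y_k)+(1-\theta)h(Y_k|W_0)-h(S_k|W_0)\big]+o(1).
\end{equation}

Let $V=\frac1{nK}\sum_j\mmse(X_j|W_0)$, which lies in $[0,P]$. Given $W_0$, the centered inputs $X_j-\E[X_j|W_0]$ are independent, bounded and zero-mean. Let $\bar D_Y$ and $\bar D_S$ be the two sums in \eqref{eq:compare} for these conditional inputs, averaged over $W_0$ and divided by $nK$. By \eqref{eq:ell},
\begin{align*}
\frac1{nK}\sum_kh(Y_k|W_0)&=\ell(T(Q),T(V))-\bar D_Y,\\
\frac1{nK}\sum_kh(S_k|W_0)&=\ell(s(Q),s(V))-\bar D_S.
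\end{align*}
The conditional means $\E[X_j|W_0]$ have average power at most $P-V$, and the matrix of channel gains has operator norm $\sqrt g$. Hence $\frac1{nK}\sum_k\E|Y_k|^2\le T_0(V)$, and \eqref{eq:ell} gives
\[
\frac1{nK}\sum_kh(Y_k)\le\ell(T_0(Q),T_0(V)).
\]
So, up to $o(1)$, the right side of \eqref{eq:fano} is at most
\begin{equation}\label{eq:brackets}
\big[\theta\,\ell(T_0(Q),T_0(V))+(1-\theta)\,\ell(T(Q),T(V))-\ell(s(Q),s(V))\big]
-\big[(1-\theta)\bar D_Y-\bar D_S\big].
\end{equation}
The first bracket is affine in $V$, with slope $\theta r_0'(Q)+r_1'(Q)$. This slope is zero by \eqref{eq:deriv}, so the bracket equals its value at $V=Q$, namely $\theta r_0(Q)+r_1(Q)$. The second bracket is nonnegative by Lemma \ref{lem:compare}, \eqref{eq:invariant} and \eqref{eq:cond}. This proves Theorem \ref{thm:upper}.

We will also need the corresponding statement without a common message. For $K=2$ it is the symmetric case of \cite[Theorem 2]{TanJafar}.

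\begin{lemma}\label{lem:tin}
If $b\,s(P)(s(P)+1)\le1$, then $\Cic=\Rtin$.
\end{lemma}

\begin{IEEEproof}
Write $s=s(P)$. We have $1-\tau=1/s-b>0$ and
\begin{equation}\label{eq:tinid}
(1-\tau)(1-\kappa-\tau)=(1-\tau)^2-b\tau=\frac{1-b\,s(s+1)}{s^2},
\end{equation}
so $1-\kappa\ge\tau$. Repeat the derivation of \eqref{eq:brackets} with $W_0$ constant, $Q=P$, and the weight $\theta$ replaced by $0$. The first bracket now has slope $r_1'(P)>0$ in $V$, so it is at most $r_1(P)$. The second bracket is nonnegative by Lemma \ref{lem:compare}.
\end{IEEEproof}

\section{Tightness of the Upper Bound}\label{sec:tight}

We use the standard superposition bound, in which each receiver decodes the common message and then its own private message (cf. \cite{Jiang08}). Suppose that $X_1,\dots,X_K\in\mathbb R^d$ are conditionally independent given $W$, and that $\E|X_k|^2\le dP$. Then the rates
\begin{equation}\label{eq:inner}
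R_0=\frac1d\min_kI(W;Y_k),\qquad R_k=\frac1d\,I(X_k;Y_k|W)
\end{equation}
are achievable.

\begin{theorem}\label{thm:tradeoff}
If \eqref{eq:cond} holds, then a nonnegative pair $(R_0,R_\Sigma)$ is attained by an achievable rate tuple if and only if
\[
R_0\le r_0(Q)\quad\text{and}\quad R_\Sigma\le Kr_1(Q)\qquad\text{for some }Q\in[0,P].
\]
These pairs are attained whether or not \eqref{eq:cond} holds.
\end{theorem}

\begin{IEEEproof}
In \eqref{eq:inner}, take $d=1$ and $W\sim\mathcal N(0,P-Q)$, and let each $X_k$ be $W$ plus an independent $\mathcal N(0,Q)$ variable. This gives $R_0=r_0(Q)$ and $R_k=r_1(Q)$.

Conversely, \eqref{eq:upper} at $Q=0$ gives $R_0\le r_0(0)$. Since $r_0(P)=0$, some $Q$ has $r_0(Q)=R_0$. At this $Q$, inequality \eqref{eq:upper} reads $R_\Sigma\le Kr_1(Q)$.
\end{IEEEproof}

The $K$-user form of \eqref{eq:two} is $g\,s(P)\le K$, that is,
\begin{equation}\label{eq:K}
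\big(1+(K-1)c\big)^2\big(1+(K-1)c^2P\big)\le K .
\end{equation}

\begin{corollary}\label{cor:low}
Suppose that
\begin{equation}\label{eq:range}
K\le8,\qquad\text{or}\qquad K\ge9\ \text{ and }\ c\le\frac2{K^2-6K+6}.
\end{equation}
Then \eqref{eq:K} implies \eqref{eq:cond}. Hence Theorem \ref{thm:tradeoff} gives the optimal tradeoff throughout \eqref{eq:K}.
\end{corollary}

\begin{IEEEproof}
Condition \eqref{eq:K} implies $c<1$ and $y:=1/s(P)\ge g/K$. Therefore
\begin{equation}\label{eq:taubound}
\tau=1+b-y\le1+b-\frac gK=\frac mK(1-c)^2<1 .
\end{equation}
The expression $(1-y/g)(1-c)^2-(1+b-y)$ is increasing in $y$ and vanishes at $y=g/K$. Thus
\[
\Big(1-\frac1{g\,s(P)}\Big)(1-c)^2\ge\tau,
\]
and it remains to show that $1-\kappa\ge(1-c)^2$. This is equivalent to $\tau(2+(K-2)c)\le2-c$. By \eqref{eq:taubound}, it is enough that
\[
p_K:=2-c-\frac{K-1}{K}(1-c)^2\big(2+(K-2)c\big)\ge0 .
\]
The quantity $p_K$ decreases with $K$, and
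\[
4p_8=1-11c+35c^2-21c^3=(1-c)(1-5c)^2+4c^3\ge0 .
\]
This settles $K\le8$. For $K\ge9$,
\[
Kp_K=2-(K^2-6K+6)c+(K-1)c^2\big(2K-6-(K-2)c\big),
\]
which is nonnegative under \eqref{eq:range}.
\end{IEEEproof}

In this regime, \eqref{eq:deriv} gives the exact cost of the common message. At $R_0=r_0(Q)$, the largest total private rate falls with slope $K\theta(Q)$ as $R_0$ increases. For two users, the slope at $R_0=0$ is $2/((1+c)^2(1+c^2P))$.

\section{Threshold for Zero Common Message Rate}\label{sec:zero}

\begin{theorem}\label{thm:K}
For every $K$, if \eqref{eq:K} fails then $\Ccom>\Rtin$. If \eqref{eq:K} and \eqref{eq:range} hold, then $\Ccom=\Cic=\Rtin$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:deriv}, the achievable sum rate $r_0(Q)+Kr_1(Q)$ has derivative $(K\theta(Q)-1)\,|r_0'(Q)|$. It equals $\Rtin$ at $Q=P$, and \eqref{eq:K} says that $K\theta(P)\ge1$.

If \eqref{eq:K} fails, then the derivative is negative at $P$, so $\Ccom>\Rtin$. If \eqref{eq:K} holds, then the derivative is nonnegative on $[0,P]$, because $\theta$ is decreasing. Under \eqref{eq:range}, Corollary \ref{cor:low} then gives $\Ccom=\Rtin$. Finally, $\Rtin\le\Cic\le\Ccom$.
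\end{IEEEproof}

\section{Strict Gain Beyond the Threshold for Two Users}\label{sec:gain}

Theorem \ref{thm:K} only shows that a common message improves on TIN. We now show that, for two users, it improves on every scheme without a common message.

\begin{theorem}\label{thm:main}
Let $K=2$, $c>0$ and $P>0$. Then
\[
\Ccom>\Cic\quad\Longleftrightarrow\quad(1+c)^2(1+c^2P)>2 .
\]
\end{theorem}

Throughout this section $K=2$, and we abbreviate $T(P)$ to $T$. Note that $T_0(Q)=T+2c(P-Q)$.

Let $(X_1,U_1)$ and $(X_2,U_2)$ be independent pairs, independent of the channel noise, where each $X_k$ is a bounded vector in $\mathbb R^n$. With $U=(U_1,U_2)$, define
\[
F(X|U)=\frac1n\sum_{k=1}^2\Big[\frac12h(Y_k|U)-h(S_k|U)\Big].
\]
We write $F(X)$ when $U$ is constant.

\subsection{A Lower Bound for Arbitrary Private Inputs}

In the following scheme, the common message selects both a beamformed signal and a rotation of the private signals. The rotation raises the output entropy to its Gaussian value, whatever the private inputs are.

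\begin{lemma}\label{lem:rotate}
If $\frac1{2n}\sum_k\mmse(X_k|U_k)\le Q\le P$, then
\[
\Ccom\ge\frac12\log\big(2\pi e\,T_0(Q)\big)+F(X|U).
\]
\end{lemma}

\begin{IEEEproof}
Replace $X_k$ by $X_k-\E[X_k|U_k]$, which does not change $F(X|U)$. Since $T_0$ is decreasing, we may assume that $\E|X_1|^2+\E|X_2|^2=2nQ$.

Let $d=2nN$. Form $A_1\in\mathbb R^d$ from $N$ copies of $X_1$ followed by $N$ copies of $X_2$, and form $A_2$ in the opposite order. All $4N$ copies are independent, and each comes with its own copy of the corresponding $U_k$. Independently, let $O$ be a uniformly random orthogonal $d\times d$ matrix, and let $X_0\sim\mathcal N(0,(P-Q)I_d)$. Let $W$ consist of $O$, $X_0$ and all the copies of $U_1$ and $U_2$. Transmit
\[
X_k'=OA_k+X_0,
\]
and call the outputs $Y_k'$.

These inputs have power $P$ and are conditionally independent given $W$. The two outputs have the same law. Since the noise is rotation invariant, for $k=1,2$ we have
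\[
h(Y_k'|W)=N\sum_jh(Y_j|U),\qquad h(Y_k'|W,X_k')=N\sum_jh(S_j|U).
\]
So \eqref{eq:inner} gives $\Ccom\ge h(Y_1')/d+F(X|U)$.

It remains to bound $h(Y_1')$ as $N\to\infty$. In law,
\[
Y_1'=L\Theta+(1+c)X_0+Z,
\]
where $L=|A_1+cA_2|$, $\Theta$ is uniform on the unit sphere, $Z\sim\mathcal N(0,I_d)$, and $L,\Theta,X_0,Z$ are independent. Let $L_*$ be the norm of an independent $\mathcal N(0,(1+c^2)QI_d)$ vector. Replacing $L$ by $L_*$ turns $Y_1'$ into a vector $Y_*\sim\mathcal N(0,T_0(Q)I_d)$. By the law of large numbers, both $L^2/d$ and $L_*^2/d$ converge in mean to $(1+c^2)Q$. Hence
\[
\varepsilon:=\E|Y_*-Y_1'|^2\le\E|L_*^2-L^2|=o(d).
\]

We finish with a continuity argument in the spirit of \cite{PW16}. Let $\psi$ be the negative logarithm of the density of $Y_1'$. Then
\[
\nabla\psi(y)=\E[Z|Y_1'=y],\qquad
\nabla^2\psi(y)=I_d-\mathrm{Cov}(Z|Y_1'=y)\preceq I_d .
\]
In particular, $\E|\nabla\psi(Y_1')|^2\le d$. Nonnegativity of relative entropy, Taylor's formula and the Cauchy--Schwarz inequality give
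\[
h(Y_*)\le\E\psi(Y_*)\le h(Y_1')+\sqrt{d\varepsilon}+\varepsilon/2 .
\]
Dividing by $d$ and letting $N\to\infty$ proves the lemma.
\end{IEEEproof}

\subsection{Two Ways to Improve a Code}

\begin{lemma}\label{lem:improve}
If $4c^3P>(1-c)^2$, then $\Ccom>\Cic$.
\end{lemma}

\begin{IEEEproof}
Take any code without a common message, and subtract the means of its inputs. The resulting $X_1,X_2$ are independent, bounded and zero-mean, with $\E|X_k|^2\le nP$. Put
\[
R=\frac1n\sum_kI(X_k;Y_k),\qquad
\mu=\frac1{2n}\big[\mmse(X_1|S_2)+\mmse(X_2|S_1)\big].
\]
By Fano's inequality, the supremum of $R$ over all codes is at least $\Cic$. So it suffices to bound $\Ccom-R$ from below by a positive number that depends only on $c$ and $P$. Since $\E|Y_k|^2\le nT$,
\begin{equation}\label{eq:RF}
R=F(X)+\frac1{2n}\sum_kh(Y_k)\le F(X)+\frac12\log(2\pi eT).
\end{equation}

\emph{First modification: attenuate the inputs.} Replace $X_k$ by $\sqrt{1-\eta}\,X_k$, where $0<\eta<1$. The I-MMSE relation \cite{Guo05} states that, for $A$ of finite power and an independent standard Gaussian $Z$,
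\[
\frac d{d\nu}\,h(\sqrt\nu A+Z)=\frac12\,\mmse(A\,|\,\sqrt\nu A+Z).
\]
We integrate this over $1-\eta\le\nu\le1$.

When $A$ is the signal part of $Y_k$, linear estimation bounds the MMSE by $n(1+c^2)P/T(\nu P)$. So each $h(Y_k)$ falls by at most $\frac n2\log\big(T/T((1-\eta)P)\big)$. When $A=cX_j$, the MMSE is at least its value at $\nu=1$. So $h(S_1)+h(S_2)$ falls by at least $n\eta c^2\mu$.

Apply Lemma \ref{lem:rotate} to the attenuated inputs, with $U$ constant and $Q=(1-\eta)P$. Together with \eqref{eq:RF}, it gives
\begin{equation}\label{eq:D1}
\Ccom-R\ge\Delta_1(\eta,\mu):=
\frac12\log\Big(1+\frac{2c\eta P}{T}\Big)+\frac12\log\Big(1-\frac{(1+c^2)\eta P}{T}\Big)+\eta c^2\mu .
\end{equation}

\emph{Second modification: make a noisy description of the inputs common.} Keep the original inputs, and let $U_k=\sqrt t\,X_k+\tilde Z_k$, where $t>0$ and the $\tilde Z_k$ are independent standard Gaussian vectors. This kind of conditioning is familiar from stochastic localization \cite{EAM22}. Linear estimation gives $\mmse(X_k|U_k)\le nP/(1+tP)$.

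The pairs $(U_1,X_1)$ and $(U_2,S_1)$ are independent. Therefore
\[
I(U;S_1)=I(U_2;S_1),\qquad
I(U;Y_1)\le I(U;X_1,S_1)=I(U_1;X_1)+I(U_2;S_1),
\]
and the same holds with the users exchanged. It follows that
\begin{align*}
n\big[F(X)-F(X|U)\big]&=\sum_k\Big[\frac12I(U;Y_k)-I(U;S_k)\Big]\\
&\le\frac12\big[I(U_1;X_1)-I(U_1;S_2)+I(U_2;X_2)-I(U_2;S_1)\big]\\
&=\frac12\big[I(U_1;X_1|S_2)+I(U_2;X_2|S_1)\big]\\
&\le\frac{nt\mu}2 .
\end{align*}
The third line uses the Markov chains $U_1-X_1-S_2$ and $U_2-X_2-S_1$. The last line uses the maximum entropy bound
\[
I(U_1;X_1|S_2)=h(U_1|S_2)-h(\tilde Z_1)
\le\frac n2\log\Big(1+\frac tn\,\mmse(X_1|S_2)\Big)\le\frac t2\,\mmse(X_1|S_2)
\]
and its counterpart for user 2. Lemma \ref{lem:rotate} with $Q=P/(1+tP)$, together with \eqref{eq:RF}, now gives
\begin{equation}\label{eq:D2}
\Ccom-R\ge\Delta_2(t,\mu):=\frac12\log\Big(1+\frac{2ctP^2}{T\,(1+tP)}\Big)-\frac{t\mu}2 .
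\end{equation}

\emph{One of the two modifications always succeeds.} We have $\Delta_1(0,\mu)=\Delta_2(0,\mu)=0$, and
\[
\partial_\eta\Delta_1(0,\mu)=c^2\mu-\frac{(1-c)^2P}{2T},\qquad
\partial_t\Delta_2(0,\mu)=\frac{cP^2}{T}-\frac\mu2 .
\]
Because $4c^3P>(1-c)^2$, we can fix a number $\mu_*$ with
\[
\frac{(1-c)^2P}{2c^2T}<\mu_*<\frac{2cP^2}{T}.
\]
Both derivatives are positive at $\mu_*$. So there are $\eta$ and $t$, depending only on $c$ and $P$, for which $\Delta_1(\eta,\mu_*)>0$ and $\Delta_2(t,\mu_*)>0$.

Now $\Delta_1$ increases with $\mu$ and $\Delta_2$ decreases with $\mu$. Use \eqref{eq:D1} if $\mu\ge\mu_*$, and \eqref{eq:D2} otherwise. For every code, we get
\[
\Ccom-R\ge\min\{\Delta_1(\eta,\mu_*),\Delta_2(t,\mu_*)\}>0,
\]
as required.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

If \eqref{eq:two} holds, then $\Ccom=\Cic$ by Theorem \ref{thm:K}. Suppose that \eqref{eq:two} fails. By Lemma \ref{lem:improve}, we may assume that $4c^3P\le(1-c)^2$. With $s=1+c^2P$, this is the same as $cs\le(1+c)^2/4$.

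If $c\le2/3$, then
\[
c^2s(s+1)=cs\,(cs+c)\le\frac{25}{36}\cdot\frac{49}{36}<1 .
\]
Lemma \ref{lem:tin} and Theorem \ref{thm:K} give $\Cic=\Rtin<\Ccom$.

If $c>2/3$, then $|1-c|\le c$, so $P\le1/(4c)<3/8$. Hence $2+P<25/9<(1+c)^2$. In this case the common message alone beats two interference-free links:
\[
\Cic\le\log(1+P)=\frac12\log\big(1+(2+P)P\big)<\frac12\log\big(1+(1+c)^2P\big)=r_0(0)\le\Ccom .
\]
This proves Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

For the real symmetric two-user channel with $c,P>0$, a common message increases the sum capacity exactly when $(1+c)^2(1+c^2P)>2$. Otherwise, Gaussian superposition coding gives the largest total private rate at every common rate.

Our results for more users are less complete in two respects. For $K\ge9$, we have not shown that \eqref{eq:K} suffices for $\Ccom=\Rtin$ without the restriction on $c$ in \eqref{eq:range}. For $K\ge3$, Theorem \ref{thm:K} and Lemma \ref{lem:tin} give $\Ccom>\Cic$ when \eqref{eq:K} fails and $b\,s(P)(s(P)+1)\le1$. Under \eqref{eq:range}, this covers all channels sufficiently close above the threshold, by Corollary \ref{cor:low} and \eqref{eq:tinid}. We do not know whether the strict gain persists at all powers, where interference alignment becomes relevant.

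\end{document}
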